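# On the number of discontinuous neurons in universal autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rochau, Chan and Gottschalk showed that autoencoders with stepped leaky ReLU activations approximate all continuous maps uniformly on compact sets, even through a single feature neuron. In their construction the number of stepped neurons tends to infinity with the accuracy. We study how far this number can be reduced. For feature dimension $k$ and unrestricted width, we prove that $J$ stepped neurons suffice on all compact sets of dimension at most $n$ if and only if $n<2^J\lceil k/2\rceil$. Counting dimensions gives only the necessary condition $n<2^J(k+1)$. Our lower bounds hold at every depth, with arbitrary continuous activations in the other neurons, and also for STEP and FLOOR neurons. On the cube $[0,1]^d$ with $d>k$, we determine the optimal number of stepped neurons to within one. It is exactly $\lceil\log_2(d-1)\rceil$ for $k=2$. It is exactly $\log_2(2d/k)$ when $k\ge2$ and $d$ are powers of two, and in that case the minimal width $d$ suffices.

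**Keywords:** universal approximation, autoencoders, stepped leaky ReLU, minimal width, van Kampen–Flores theorem, Urysohn width

## 1 Introduction

An autoencoder is a feedforward neural network (FNN) from $\mathbb R^d$ to $\mathbb R^d$ with a small hidden layer. The size $k$ of this layer is called the *feature dimension*. If all activations are continuous and $k<d$, an autoencoder cannot uniformly approximate even the identity on a cube. Batson et al. (2021) and Kvalheim and Sontag (2023) discuss topological obstructions of this kind.

Similar obstructions govern the minimal width of deep networks with input dimension $d_x$ and output dimension $d_y$. For example, a continuous monotone activation requires width at least $2d$ when $d_x=d_y=d\in\{2,3,4,7,8\}$ (Chu and Weinkove, 2026). Discontinuous activations remove these obstructions. Park et al. (2021) reached width $\max\{d_x+1,d_y\}$ with ReLU and STEP, and Cai (2023) reached $\max\{2,d_x,d_y\}$ with ReLU and FLOOR.

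Rochau et al. (2024) obtained the latter width with *stepped leaky ReLUs*, which are strictly increasing and have one jump. They deduced that autoencoders of width $d$ and feature dimension one are uniform universal approximators. For a grid of mesh $2^{-K}$, their encoder contains $d(2^K-1)$ stepped neurons, or alternatively $d$ FLOOR neurons. We ask how many such neurons are necessary, and how many are saved by enlarging the feature layer.

The closest earlier result concerns adaptive measurements. Krieg et al. (2024) recover a vector in $\mathbb R^d$ to any precision from $\lceil\log_2d\rceil$ binary decisions and one real number. In effect, this is an upper bound for $k=1$ without a width constraint. Ullrich (2026) showed that the logarithmic order is necessary in their model. For general $k$, classical dimension theory shows that data of dimension $n$ require $2^J(k+1)>n$, where $J$ is the number of discontinuous neurons. We show that this inequality is off by a factor of about two. Table 1 compares the bounds.

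| Reference | Data | Feature dimension | Width | Discontinuous neurons |
|---|---|---|---|---|
| Cai (2023) | $[0,1]^d$ | $1$ | $d$ | $d$ FLOOR neurons suffice |
| Rochau et al. (2024) | $[0,1]^d$ | $1$ | $d$ | $d(2^K-1)$ stepped neurons, $K\to\infty$ |
| from Krieg et al. (2024) | $[0,1]^d$ | $1$ | unrestricted | $\lceil\log_2d\rceil$ suffice |
| **Theorem 5** | dimension $n$, worst case | $k\le2n$ | unrestricted | exactly $\lceil\log_2((n+1)/b)\rceil$ |
| **Corollary 9** | $[0,1]^d$ | $2$ | unrestricted | exactly $\lceil\log_2(d-1)\rceil$ |
| **Corollary 9** | $[0,1]^d$ | $k$ | unrestricted | $\lceil\log_2(d/b)\rceil$ or one fewer |
| **Corollary 9** | $[0,1]^d$, $d$ a power of two | $k\ge2$ a power of two | $d$ or more | exactly $\log_2(2d/k)$ |

*Table 1: Discontinuous neurons for uniform universal approximation by autoencoders. Here $b=\lceil k/2\rceil$, and for the cube the feature dimension is smaller than $d$.*

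**Our main contributions** have three parts. First, we reduce the problem to counting charts with small fibers, and we find the exact worst-case number of charts for $n$-dimensional data. The lower bound extends the van Kampen–Flores theorem from one chart to any number of charts.

Second, we prove lower bounds for the cube, which is the case relevant to universality on all compact subsets of $\mathbb R^d$. For planar charts we find the exact number, using the logarithmic capacity and the conformal center of plane continua. For $k\ge3$ our bounds on the number of charts do not meet in general.

Third, we realize the general upper bound for the cube at the minimal width $d$, provided that $d\ge3$ and at least two stepped neurons are allowed.

**Structure of the paper.** Section 2 states the results. Section 3 relates stepped neurons to charts, and Section 4 treats $n$-dimensional data. Sections 5 and 6 treat the cube, for general $k$ and for $k\le2$ respectively. Section 7 gives the construction at minimal width, and Section 8 lists the remaining questions.

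## 2 Notation and main results

### 2.1 Stepped neurons and charts

Distances and diameters refer to the maximum norm $\|\cdot\|$ unless stated otherwise. Dimension means covering dimension. Throughout, $k\ge1$ and
$$b:=\lceil k/2\rceil .$$

**Definition 1.** Fix $\alpha\in(0,1)\cup(1,\infty)$ and $s>0$. The *leaky ReLU* is given by $\sigma_\alpha(u)=\alpha u$ for $u<0$ and $\sigma_\alpha(u)=u$ for $u\ge0$. The *stepped leaky ReLU* is $\rho_{\alpha,s}=\sigma_\alpha+s\,\mathrm{STEP}$, where $\mathrm{STEP}=\mathbb 1_{[0,\infty)}$.

An activation $\vartheta:\mathbb R\to\mathbb R$ has *two branches* if there are continuous $\vartheta_0,\vartheta_1:\mathbb R\to\mathbb R$ with $\vartheta(u)\in\{\vartheta_0(u),\vartheta_1(u)\}$ for all $u$.

All stepped leaky ReLUs have two branches, and so does STEP. So does FLOOR: let $\vartheta_0$ and $\vartheta_1$ agree with it on the intervals $[m,m+1)$ with $m$ even and odd respectively, and interpolate linearly in the gaps.

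**Definition 2.** An FNN is an alternating composition of affine maps and componentwise activations, which may differ from neuron to neuron. Its *width* is the size of its largest layer. An *autoencoder of feature dimension $k$* is an FNN $\mathbb R^d\to\mathbb R^d$ that has a hidden layer with at most $k$ neurons. A *$J$-step network* is an FNN in which at most $J$ neurons in total use $\rho_{\alpha,s}$ and all others use $\sigma_\alpha$.

For a non-empty compact $\mathcal K\subset\mathbb R^d$, let $J_k(\mathcal K)$ be the least $J$ such that every $f\in C^0(\mathbb R^d,\mathbb R^d)$ is a uniform limit on $\mathcal K$ of $J$-step autoencoders of feature dimension $k$. Width and depth are unrestricted here.

**Definition 3.** An *$\varepsilon$-atlas* of $\mathcal K$ with $r$ charts in $\mathbb R^k$ consists of a cover of $\mathcal K$ by relatively open sets $U_1,\dots,U_r$ and continuous maps $\varphi_i:U_i\to\mathbb R^k$ whose fibers have diameter at most $\varepsilon$. The sets $U_i$ may be disconnected or empty. Let $r_k(\mathcal K)$ be the least $r$ for which such an atlas exists for every $\varepsilon>0$.

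Autoencoders with several charts were proposed by Schonsheck et al. (2019). Our charts are only approximately injective, so $k$ may be much smaller than the dimension of the data.

**Theorem 4.** *For every non-empty compact $\mathcal K\subset\mathbb R^d$,*
$$J_k(\mathcal K)=\lceil\log_2r_k(\mathcal K)\rceil .$$
*Moreover, there is $c>0$, depending only on $\mathcal K$ and $k$, with the following property. Let $\phi$ be an autoencoder of feature dimension $k$ whose activations are continuous, except for fewer than $J_k(\mathcal K)$ neurons whose activations have two branches. Then $\sup_{x\in\mathcal K}\|\phi(x)-x\|\ge c$.*

By the second statement, every lower bound on $J_k$ below also holds for FLOOR and STEP neurons, combined with arbitrary continuous activations.

### 2.2 The exact count for data of dimension $n$

**Theorem 5.** *Let $n\ge0$. Every non-empty compact $\mathcal K\subset\mathbb R^d$ of dimension at most $n$ satisfies*
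$$r_k(\mathcal K)\le\lfloor n/b\rfloor+1 .$$
*Equality holds for some $n$-dimensional polyhedron in $\mathbb R^{2n+1}$. Consequently, $J_k(\mathcal K)\le J$ holds for all compact sets of dimension at most $n$, in all ambient dimensions, if and only if*
$$n<2^J\lceil k/2\rceil .$$

**Remark 6.** For $J=0$ the condition is the classical embedding threshold $k\ge2n+1$. Each further stepped neuron doubles the admissible value of $n+1$.

Pulling back fine covers of $\mathbb R^k$ of multiplicity $k+1$ gives only $r_k(\mathcal K)\ge(\dim\mathcal K+1)/(k+1)$. By the theorem of Ostrand (1965), that bound would be sharp, up to rounding, if charts could take values in arbitrary $k$-dimensional polyhedra. The improvement in Theorem 5 therefore has to use more about the feature space than its dimension.

### 2.3 The cube and the minimal width

**Theorem 7.** *Let $1\le k<d$.*

1. *With $j:=\lfloor(d-1)/(2b)\rfloor$,*
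$$j+\Big\lfloor\frac{d-jb}{k+1}\Big\rfloor+1\;\le\;r_k([0,1]^d)\;\le\;\Big\lceil\frac db\Big\rceil .$$
2. *If $k\le2$, then $r_k([0,1]^d)=d-k+1$.*

Since $j\ge d/(2b)-1$ and $2b\le k+1$, the lower bound in (1) exceeds $\frac{3d}{2(k+1)}-\frac12$. Part (2) says that a second feature neuron saves exactly one chart, however large $d$ is. The case $k=1$ can also be derived from the Lusternik–Schnirelmann category of a torus, and we do not claim it as new.

**Theorem 8.** *Let $d\ge3$, $1\le k<d$ and $J=\max\{2,\lceil\log_2(d/b)\rceil\}$. Then the $J$-step autoencoders of width $d$ and feature dimension $k$ approximate every $f\in C^0(\mathbb R^d,\mathbb R^d)$ uniformly on compact sets.*

**Corollary 9.** *Let $1\le k<d$ and write $J_k=J_k([0,1]^d)$. Then*
$$\lceil\log_2(d/b)\rceil-1\le J_k\le\lceil\log_2(d/b)\rceil .$$
*For $k\le2$ we have $J_k=\lceil\log_2(d-k+1)\rceil$. If $k\ge2$ and $d$ are powers of two, then $J_k=\log_2(2d/k)$, and this number of stepped neurons suffices at width $d$.*

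**Proof.** The first two claims follow from Theorems 4 and 7, because $j+1=\lceil d/(2b)\rceil$. In the last case, $j=d/k-1$ and $d-jb=(d+k)/2\ge3k/2\ge k+1$. Hence $r_k([0,1]^d)>d/k$, which gives $J_k\ge\log_2(2d/k)\ge2$. Theorem 8 gives the matching construction. ∎

## 3 Stepped neurons select charts

**Lemma 10.** *On a bounded subset of $\mathbb R^w$, networks of width $w$ compute the following maps exactly.*

1. *With no stepped neuron: $x\mapsto x+\sigma_\alpha(a\cdot x+a_0)\,e$, where $a,e\in\mathbb R^w$ and $a\cdot e=0$.*
2. *With one stepped neuron: the map that applies $u\mapsto u+2\,\mathrm{STEP}(u)$ to one coordinate and fixes the others.*

**Proof.** A bounded quantity passes unchanged through a $\sigma_\alpha$ neuron if we add a large bias before the neuron and subtract it afterwards. We can therefore act on one coordinate at a time. The inverse $\sigma_\alpha^{-1}(u)=-\alpha^{-1}\sigma_\alpha(-u)$ is also available.

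For (1) we may assume $a,e\ne0$. Choose affine coordinates in which $a\cdot x+a_0$ is the first coordinate and $e$ is the second basis vector. Apply $\sigma_\alpha$ to the first coordinate, add the result to the second, and apply $\sigma_\alpha^{-1}$ to the first.

For (2), use the identity $u+2\,\mathrm{STEP}(u)=\frac2s\,\sigma_\alpha^{-1}(\rho_{\alpha,s}(su/2))$. ∎

By repeating (1), we can add to one coordinate any shallow $\sigma_\alpha$ network of the other coordinates. This includes every continuous piecewise linear function, with finitely many pieces, of one other coordinate.

The next lemma implements the bisection idea of Krieg et al. (2024) in a narrow network.

**Lemma 11.** *Let $Z\subset\mathbb R^N$ be compact and covered by relatively open sets $U_0,\dots,U_{2^J-1}$. Let $v\in\mathbb R^N$ satisfy $v_1>|z_1-z_1'|$ for all $z,z'\in Z$. Then there are compact sets $A_c\subset U_c$ and a $J$-step network of width $N+1$ that sends each $(z,t)\in Z\times[0,1]$ to $(z+cv,t)$, for some $c$ with $z\in A_c$.*

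**Proof.** We use induction on $J$. The case $J=0$ is trivial.

Let $O_0$ and $O_1$ be the unions of the $U_c$ with $c$ even and odd respectively. The compact sets $Z\setminus O_0$ and $Z\setminus O_1$ are disjoint. By the universal approximation theorem (Leshno et al., 1993), some shallow $\sigma_\alpha$ network $h$ satisfies $h>0$ on the first set and $h<-1$ on the second. Put
$$Z_0=Z\cap\{h\le0\}\subset O_0,\qquad Z_1=Z\cap\{h\ge-1\}\subset O_1,\qquad\beta=\mathrm{STEP}(t+h(z)).$$
Then $z\in Z_\beta$. By Lemma 10, a network with one stepped neuron computes
$$(z,t)\mapsto(z,t+h(z))\mapsto(z,t+h(z)+2\beta)\mapsto(z,t+2\beta)\mapsto(z+\beta v,t+2\beta)\mapsto(z+\beta v,t).$$
The last two steps are possible because $\beta$ is a continuous piecewise linear function of $t+2\beta$, and also of $z_1+\beta v_1$.

Now apply the induction hypothesis to the set $Z_0\cup(Z_1+v)$, the vector $2v$, and the cover by the sets $(Z_0\cap U_{2c})\cup((Z_1\cap U_{2c+1})+v)$. If it yields compact sets $A_c'$, put $A_{2c+\beta}=Z_\beta\cap(A_c'-\beta v)$. ∎

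**Proof of Theorem 4.** *(Lower bound.)* Let $\phi$ be an autoencoder of feature dimension $k$ with $J$ two-branch neurons and otherwise continuous activations. Replacing each of the $J$ activations by one of its branches gives $2^J$ continuous networks $\phi_c=D_c\circ E_c$, where $E_c$ takes values in $\mathbb R^k$. For each $x$, choosing the correct branches layer by layer shows that $\phi(x)=\phi_c(x)$ for some $c$.

Suppose that $\|\phi(x)-x\|<\varepsilon/2$ on $\mathcal K$. Then the relatively open sets
$$U_c=\{x\in\mathcal K:\|\phi_c(x)-x\|<\varepsilon/2\}$$
cover $\mathcal K$, and the fibers of $E_c|_{U_c}$ have diameter at most $\varepsilon$. For $\varepsilon$ below a threshold that depends only on $\mathcal K$ and $k$, this forces $2^J\ge r_k(\mathcal K)$.

*(Upper bound.)* Let $2^J\ge r_k(\mathcal K)$, and take an $\varepsilon$-atlas $(U_c,\varphi_c)$ with $2^J$ charts. Lemma 11 with $t=0$ gives a $J$-step network that sends $x\in\mathcal K$ to a point $x+cv$ of the disjoint union $Z'=\bigcup_c(A_c+cv)$.

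Translate the maps $\varphi_c$ so that the compact sets $\varphi_c(A_c)$ are disjoint. Define continuous maps on $Z'$ by $E(x+cv)=\varphi_c(x)$ and $R(x+cv)=x$. By compactness, $E(Z')$ has a finite open cover by sets $O$ with $\operatorname{diam}R(E^{-1}(O))\le2\varepsilon$. Choose points $x_O\in R(E^{-1}(O))$ and a subordinate partition of unity $(\chi_O)$. Then $D=\sum_O\chi_Ox_O$ satisfies $\|D\circ E-R\|\le2\varepsilon$ on $Z'$.

Approximate $f\circ D$ on $E(Z')$ by a $\sigma_\alpha$ network $G$. Then approximate $E$ on $Z'$ by a $\sigma_\alpha$ network $E'$, so closely that $G\circ E'$ is close to $G\circ E$. Pass the outputs of $E'$ unchanged through a layer of $k$ neurons. The whole composition is a $J$-step autoencoder. Its error is arbitrarily small, since $f$ is uniformly continuous near $\mathcal K$ and $\varepsilon$ is arbitrary. ∎

## 4 Products of van Kampen–Flores complexes need many charts

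All chains have coefficients in $\mathbb F_2$. A chain map is *nontrivial* if it sends every vertex to a sum of an odd number of points. We regard simplicial chains as singular chains by ordering the vertices.

**Definition 12.** Let $K$ and $A$ be finite simplicial complexes and let $p:A\to K$ be continuous. A *chain section* of $p$ is a nontrivial chain map $S:C_*(K)\to C_*(A)$ such that $S(F)$ is supported in $p^{-1}(F)$ for every closed face $F$ of $K$.

If $K$ is an edge, a chain section yields a path in $A$ between the preimages of its endpoints. The next lemma thus extends the multidimensional Hex theorem (Gale, 1979) from products of edges to products of arbitrary complexes. Its proof is a form of the cup-length argument.

**Lemma 13.** *Let $X=K_1\times\dots\times K_r$ be a product of non-empty finite simplicial complexes, with projections $p_i$. Let $T$ be a triangulation of $X$ in which every product of faces is a subcomplex. Color the vertices of $T$ with the colors $1,\dots,r$, and let $T_i$ be the subcomplex induced by color $i$. Then $p_i:T_i\to K_i$ has a chain section for some $i$.*

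**Proof.** Let $\Gamma_i$ be the vector space whose basis consists of the pairs $(F,\tau)$, where $F$ is a non-empty face of $K_i$ and $\tau$ is a possibly empty simplex of $T_i$ with $p_i(\tau)\subset F$. Define
$$\delta(F,\tau)=\sum_{F':\,F\text{ is a facet of }F'}(F',\tau)\;+\sum_{\tau'\text{ a facet of }\tau}(F,\tau'),\qquad u_i=\sum_{v\text{ a vertex of }K_i}(v,\emptyset).$$
Here the only facet of a vertex is $\emptyset$, and $\emptyset$ has no facets and dimension $-1$.

Suppose that $u_i\in\delta\Gamma_i$. The map $\delta$ lowers $\dim\tau-\dim F$ by one, so
$$u_i=\delta\sum_F(F,S(F))$$
for some chains $S(F)$ of dimension $\dim F$ supported in $p_i^{-1}(F)$. This equation says that $S(v)$ has an odd number of points for each vertex $v$, and that $\partial S(F)=S(\partial F)$ whenever $\dim F\ge1$. Hence $S$ is a chain section.

It remains to show that $u_i\in\delta\Gamma_i$ for some $i$. Define $\Gamma$, $\delta$ and $u$ in the same way, using the cells $F=F_1\times\dots\times F_r$ of $X$ and all simplices $\tau\subset F$ of $T$. Subdivision of cells is a nontrivial chain map, so the computation above gives $u\in\delta\Gamma$.

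Write $\tau_i$ for the face of $\tau$ spanned by its vertices of color $i$, and set
$$\Phi:\Gamma\to\Gamma_1\otimes\dots\otimes\Gamma_r,\qquad\Phi(F_1\times\dots\times F_r,\tau)=(F_1,\tau_1)\otimes\dots\otimes(F_r,\tau_r).$$
A cell having $F$ as a facet arises by enlarging one factor $F_i$. A facet of $\tau$ arises by deleting one vertex from one $\tau_i$. Therefore $\Phi\delta=\delta^\otimes\Phi$, where $\delta^\otimes=\sum_i1\otimes\dots\otimes\delta\otimes\dots\otimes1$. It follows that $u_1\otimes\dots\otimes u_r=\Phi(u)$ lies in the image of $\delta^\otimes$.

If no $u_i$ were in $\delta\Gamma_i$, there would be linear functionals $\lambda_i$ with $\lambda_i\delta=0$ and $\lambda_i(u_i)=1$. Their tensor product would vanish on the image of $\delta^\otimes$ and equal $1$ on $\Phi(u)$, a contradiction. ∎

Let $V_b$ be the $b$-skeleton of the $(2b+2)$-dimensional simplex. We use the homological form of the van Kampen–Flores theorem.

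**Lemma 14** (Goaoc et al., 2017)**.** *For every nontrivial chain map from $C_*(V_b)$ to the singular chains of $\mathbb R^{2b}$, there are two disjoint faces of $V_b$ whose images have intersecting supports.*

Since $k\le2b$, this has the following consequence, obtained by composing $\varphi$ with the chain section.

> (∗) If $p:A\to V_b$ has a chain section and $\varphi:A\to\mathbb R^k$ is continuous, then there are $x,y\in A$ with $\varphi(x)=\varphi(y)$ such that $p(x)$ and $p(y)$ lie in disjoint closed faces of $V_b$.

**Proof of Theorem 5.** *(Upper bound.)* By Ostrand (1965), for every $\varepsilon>0$ the set $\mathcal K$ is covered by $n+1$ finite families, each consisting of pairwise disjoint relatively open sets of diameter at most $\varepsilon$. Divide these families into $\lceil(n+1)/b\rceil=\lfloor n/b\rfloor+1$ groups of at most $b$ families. Let $U_i$ be the union of the sets in the $i$-th group.

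The nerve of these sets has dimension at most $b-1$, so it embeds in $\mathbb R^{2b-1}\subset\mathbb R^k$. A partition of unity on $U_i$ defines a map to the nerve, and each fiber of this map lies in one of the sets. This gives an $\varepsilon$-atlas.

*(Lower bound.)* Put $r=\lfloor n/b\rfloor$. Let $\mathcal K$ be a piecewise linear copy of the $n$-dimensional polyhedron $V_b^r\times[0,1]^{n-rb}$ in $\mathbb R^{2n+1}$. We may assume $r\ge1$. It suffices to show that the subset $X=V_b^r\times\{0\}$ has no $\varepsilon$-atlas with $r$ charts when $\varepsilon$ is small.

Let $\gamma>0$ be the least distance between $p_i^{-1}(F)$ and $p_i^{-1}(F')$ in $X$, over all $i$ and all disjoint closed faces $F,F'$ of $V_b$. Given an $\varepsilon$-atlas $(U_i,\varphi_i)_{i\le r}$, choose a triangulation as in Lemma 13 so fine that each closed vertex star lies in some $U_i$. Give the vertex such a color $i$. Then $T_i\subset U_i$.

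By Lemma 13 and (∗), some $\varphi_i$ identifies two points at distance at least $\gamma$. Hence $\varepsilon\ge\gamma$.

The last assertion follows from Theorem 4, because $\lfloor n/b\rfloor+1\le2^J$ is equivalent to $n<2^Jb$. ∎

## 5 Upper and lower bounds for the cube

For the upper bound we quantize $d-1$ coordinates and carry the last one along. For $k=1$ this device appears in Krieg et al. (2024), who credit it to Dolbeault. The shifted grids below go back to Kolmogorov and Ostrand.

**Lemma 15.** *Let $N,M,r\ge1$ be integers. Put $a=\lfloor N/r\rfloor$ and $v=(M+2+1/r)(1,\dots,1)\in\mathbb R^N$. Let $B$ be the set of points with at most $a$ non-integer coordinates in the union of the disjoint cubes $[-1,M]^N+cv$, $c=0,\dots,r-1$.*

*There are a relatively open cover $U_0,\dots,U_{r-1}$ of $[0,M]^N$ and a continuous nondecreasing $q:\mathbb R\to\mathbb R$ with $u-1\le q(u)\le u$, such that $q(U_c+cv)\subset B$ for all $c$. Here $q$ acts componentwise.*

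**Proof.** Call a number *critical* if its distance from $\mathbb Z$ is at most $1/(3r)$. Let $q$ agree with FLOOR at non-critical numbers, and interpolate linearly in between. Let $U_c$ consist of those $z$ for which at most $a$ of the numbers $z_i+c/r$ are critical. This set is relatively open, and $q(U_c+cv)\subset B$.

For each $i$, at most one $c$ makes $z_i+c/r$ critical. By the pigeonhole principle, the sets $U_c$ cover $[0,M]^N$. ∎

The next lemma is a linear version of a theorem of Repovš et al. (1995).

**Lemma 16.** *If $B\subset\mathbb R^N$ is a finite union of boxes of dimension at most $a$, then some linear map $L:\mathbb R^{N+1}\to\mathbb R^{2a+1}$ is injective on $B\times[0,1]$.*

**Proof.** We first show that a generic linear map $P:\mathbb R^N\to\mathbb R^{2a}$ identifies only finitely many pairs of distinct points of $B$. If $z$ and $z'$ range over two given boxes, then $z-z'$ lies in an affine space $y+W$. Here $W$ is the sum of the two direction spaces, so $\dim W\le2a$.

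If $y\in W$ or $\dim W<2a$, a generic $P$ is injective on the span of $y$ and $W$, and it identifies no such pair. Otherwise, a generic $P$ is injective on $W$, so the equation $Pz=Pz'$ determines $z-z'$. The sum of the direction spaces is then direct, so the pair $(z,z')$ is determined too.

Choose a linear functional $\lambda$ with $|\lambda(z-z')|>1$ for all the identified pairs, and put $L(z,t)=(Pz,\lambda(z)+t)$. ∎

**Definition 17.** The *Urysohn width* $\mathrm{UW}_m(X)$ of a compact metric space $X$ is the infimum of all $\eta$ such that $X$ has a finite open cover of multiplicity at most $m+1$ by sets of diameter at most $\eta$.

We use two standard facts (Engelking, 1978).

- **(W1)** Suppose that a continuous map from $X$ to a compact metrizable space of dimension at most $m$ has fibers of diameter at most $\eta$. Then $\mathrm{UW}_m(X)\le\eta$.
- **(W2)** $\mathrm{UW}_{d-1}([0,1]^d)\ge1$. This is Lebesgue's covering theorem.

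**Proof of Theorem 7 (1).** *(Upper bound.)* Apply Lemmas 15 and 16 with $N=d-1$ and $r=\lceil d/b\rceil$. Then $a\le b-1$, so $2a+1\le k$. On the set $\{(z,t)\in[0,1]^d:Mz\in U_c\}$, use the chart $L(q(Mz+cv),t)$. Its fibers have diameter at most $1/M$, and $M$ is arbitrary.

*(Lower bound.)* Put $l=\lfloor(d-jb)/(k+1)\rfloor$ and $r=j+l$. Let $\Delta\subset\mathbb R^{k+1}$ be a $(k+1)$-simplex, and set
$$X=V_b^j\times\Delta^l .$$
Then $\dim X\le d$.

Since $2jb+1\le d$, there is an embedding $\iota:V_b^j\to(0,1)^d$. Let $\gamma>0$ be a lower bound for $\|\iota(x)-\iota(y)\|$ over all $x,y$ such that, for some $i$, the coordinates $x_i$ and $y_i$ lie in disjoint closed faces. Compose $\iota$ with the projection $X\to V_b^j$, and approximate this map within $\gamma/3$ by a piecewise linear map $\pi:X\to(0,1)^d$ in general position.

The map $\pi$ is affine and injective on each simplex of some triangulation of $X$. The preimage of a set of diameter $\eta$ therefore meets each of these finitely many simplices in a set of diameter $O(\eta)$. So there is a constant $C$ such that
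$$\operatorname{diam}Y\le C\operatorname{diam}\pi(Y)\qquad\text{for every connected }Y\subset X.\tag{1}$$

Suppose that the cube has an $\varepsilon$-atlas $(U_i,\varphi_i)$ with $r$ charts. As in Section 4, color a fine triangulation of $X$ so that $\pi(T_i)\subset U_i$. Lemma 13 gives an index $i$ and a chain section $S$ of $p_i|_{T_i}$.

*Case $i\le j$.* Applying (∗) to $\varphi_i\circ\pi$ shows that $\varphi_i$ identifies two points at distance at least $\gamma/3$. This is impossible for small $\varepsilon$.

*Case $i>j$.* By (W1), $\pi(T_i)$ has an open cover of multiplicity at most $k+1$ by sets of diameter at most $2\varepsilon$. The components of their preimages form an open cover of $T_i$ of multiplicity at most $k+1$. By (1), these components have diameter at most $2C\varepsilon$.

Choose a finite subcover, a point $x_O$ in each member $O$, and a subordinate partition of unity $(\chi_O)$. The map $h=\sum_O\chi_O\,p_i(x_O)$ is within $2C\varepsilon$ of $p_i$. Its image lies in finitely many affine subspaces of dimension at most $k$. For small $\varepsilon$ we can therefore choose $y\in\Delta\setminus h(T_i)$ at distance more than $2C\varepsilon$ from $\partial\Delta$.

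The chain map $p_i\circ S$ is nontrivial and sends each face of $\Delta$ to a chain in that face. By the acyclic carrier theorem, $p_iS(\partial\Delta)$ represents the fundamental class of $\partial\Delta$, which is non-zero in $H_k(\mathbb R^{k+1}\setminus\{y\})$. But the straight-line homotopy makes this cycle homologous in $\mathbb R^{k+1}\setminus\{y\}$ to $hS(\partial\Delta)=\partial hS(\Delta)$. This is a contradiction.

Thus $r_k([0,1]^d)\ge r+1$. ∎

## 6 A second feature neuron saves exactly one chart

We show that each planar chart after the first raises the approximate dimension of the covered set by at most one. To do so, we replace connected subsets of the feature plane by points of $\mathbb R^3$, in a way that keeps disjoint sets apart. Write $\mathcal C(Z)$ for the space of non-empty compact connected subsets of $Z$, with the Hausdorff metric.

**Lemma 18.** *For $k\in\{1,2\}$ there is a continuous map $\mu:\mathcal C(\mathbb R^k)\to\mathbb R^{2k-1}$ such that $\mu(L)\ne\mu(L')$ whenever $L\cap L'=\emptyset$.*

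The nodal domain argument in the proof is modeled on the one that Cheng (1976) used for eigenfunctions on the sphere.

**Proof.** For $k=1$, take the midpoint.

For $k=2$, identify $\mathbb R^2$ with $\mathbb C$. If $L$ has more than one point, let $\Omega_L$ be the unbounded component of $\mathbb C\setminus L$. Let
$$\Psi_L(\zeta)=a_1\zeta+a_0+O(1/\zeta),\qquad a_1>0,$$
be the conformal map from $\{|\zeta|>1\}$ onto $\Omega_L$. Put $\mu(L)=(a_0,a_1)\in\mathbb C\times\mathbb R$, the conformal center and the logarithmic capacity of $L$. For singletons, put $\mu(\{z\})=(z,0)$.

*Continuity.* We use classical facts from Pommerenke (1975, Chapters 1 and 11). One has $a_1\le\operatorname{diam}L$ and $|z-a_0|\le2a_1$ for all $z\in L$. This gives continuity at singletons.

Now let $L_m\to L$, where $L$ is not a singleton. Every compact subset of $\Omega_L\cup\{\infty\}$ eventually lies in $\Omega_{L_m}\cup\{\infty\}$, and every point of $\partial\Omega_L$ is a limit of points of $L_m$. By Carathéodory's kernel theorem, $\Psi_{L_m}\to\Psi_L$ locally uniformly. Hence the coefficients converge.

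*Separation.* Suppose that $L\cap L'=\emptyset$ and $\mu(L)=\mu(L')$. Then neither set is a singleton. Let $G_L=\log|\Psi_L^{-1}|$ on $\Omega_L$ and $G_L=0$ elsewhere. This function is continuous, positive exactly on $\Omega_L$, and harmonic off $L$. Near infinity,
$$G_L(z)=\log|z|-\log a_1-\operatorname{Re}(a_0/z)+O(|z|^{-2}).$$
Therefore $h=G_L-G_{L'}$ is continuous on the Riemann sphere and harmonic off $L\cup L'$. It vanishes to order at least two at $\infty$.

Assume first that $L'$ lies in a bounded component of $\mathbb C\setminus L$. Then $\overline{\Omega_L}\subset\Omega_{L'}$, so $h<0$ on $\partial\Omega_L$. The maximum principle gives $h(\infty)<0$, a contradiction. The same argument applies with $L$ and $L'$ exchanged.

Thus $L'\subset\Omega_L$ and $L\subset\Omega_{L'}$, so $h>0$ on $L'$ and $h<0$ on $L$. By the maximum principle, every component of $\{h>0\}$ meets $L'$. As $L'$ is connected, so is $\{h>0\}$. Likewise, $\{h<0\}$ is connected.

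The function $h$ does not vanish identically near $\infty$. Otherwise it would vanish on the unbounded component of $\mathbb C\setminus(L\cup L')$, and hence at some point of $L\cup L'$. So in a suitable conformal coordinate $w$ centered at $\infty$, we have $h=\operatorname{Re}w^m$ with $m\ge2$.

Join two consecutive positive sectors by an arc in $\{h>0\}$, and close the arc through $\infty$ along two rays. This gives a Jordan curve in $\{h>0\}\cup\{\infty\}$ with negative sectors on both sides. That contradicts the connectedness of $\{h<0\}$. ∎

**Lemma 19.** *Let $k\in\{1,2\}$ and $m\ge k$. Let $X\subset\mathbb R^d$ be a finite simplicial complex that is the union of subcomplexes $X'$ and $A$. Suppose that $\mathrm{UW}_m(X')<\eta$, and that a continuous map $\varphi:A\to\mathbb R^k$ has fibers of diameter at most $\eta$. Then $\mathrm{UW}_{m+1}(X)\le9\eta$.*

**Proof.** **(1.) A map on $X'$.** Take a finite open cover of $X'$ of multiplicity at most $m+1$ by sets of diameter at most $\eta$, and let $P$ be its nerve. Subdivide $X$ so that all simplices have diameter at most $\eta$ and each closed vertex star of $X'$ lies in a member of the cover.

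Sending each vertex to such a member defines a simplicial map $g:X'\to P$. We have $\dim P\le m$, and the preimage of each closed simplex of $P$ has diameter at most $2\eta$.

**(2.) Connected preimages on the overlap.** Let $Y=X'\cap A$. Call two vertices of $Y$ equivalent if they are joined by an edge path in $Y$ on which $g$ is constant. Let $P'$ be the complex whose vertices are the equivalence classes and whose simplices are the images of the simplices of $Y$. Let $\pi:Y\to P'$ be the resulting simplicial map. Then $g|_Y$ factors through $\pi$.

Two vertices of one simplex are equivalent exactly when $g$ agrees on them. Hence $\dim P'\le m$.

For a closed simplex $F$ of $P'$, put $Z_F=\pi^{-1}(F)$. This subcomplex has diameter at most $2\eta$. It is connected, because each class spans a connected subcomplex and some simplex of $Y$ maps onto $F$.

**(3.) A new chart on $A$.** If $Z$ is a connected finite complex, then $\mathcal C(Z)$ is contractible. A contraction replaces each set by its closed $t$-neighborhood in the path metric of $Z$ and lets $t$ grow. By induction over skeleta, there is therefore a continuous map $\kappa:P'\to\mathcal C(A)$ with $\kappa(F)\subset\mathcal C(Z_F)$ for all $F$.

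For a closed simplex $\tau$ of $A$, let $Z^\tau$ be the union of $\tau$ and all sets $Z_{\pi(\tau')}$, where $\tau'$ is a face of $\tau$ that lies in $Y$. These complexes are connected and increase with $\tau$. Every point of $Z^\tau$ is within $3\eta$ of every point of $\tau$. Again by induction over skeleta, $\kappa\circ\pi$ extends to a continuous map $H:A\to\mathcal C(A)$ with $H(\tau)\subset\mathcal C(Z^\tau)$ for all $\tau$.

Using Lemma 18, define
$$\varphi':A\to\mathbb R^{2k-1},\qquad\varphi'(x)=\mu\big(\varphi(H(x))\big).$$
If $\varphi'(x)=\varphi'(x')$, then $\varphi(H(x))$ meets $\varphi(H(x'))$. Hence $\|x-x'\|\le3\eta+\eta+3\eta=7\eta$. Moreover, $\varphi'|_Y$ factors through $\pi$.

**(4.) Gluing.** Form $X^*$ from disjoint copies of $A$ and $X'$ by attaching $Y\times[0,1]$ between them. Form $Q$ from disjoint copies of $\varphi'(A)$ and $P$ by attaching $P'\times[0,1]$ along the two factorizations above. The space $Q$ is compact and metrizable. By the countable sum theorem,
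$$\dim Q\le\max\{2k-1,m+1\}=m+1 .$$
The maps $\varphi'$, $\pi\times\mathrm{id}$ and $g$ combine to a continuous map $X^*\to Q$. Each of its fibers projects to a subset of $X$ of diameter at most $7\eta$.

The standard retraction $R:A\times[0,1]\to(A\times\{0\})\cup(Y\times[0,1])$ maps each $\tau\times[0,1]$ into itself. Define $X\to X^*$ by $x\mapsto R(x,1)$ on $A$ and by the identity on $X'$. Composed with the projection back to $X$, this map moves points by at most $\eta$.

So the composition $X\to Q$ has fibers of diameter at most $9\eta$, and (W1) applies. ∎

**Proof of Theorem 7 (2).** *(Lower bound.)* Take an $\varepsilon$-atlas $(U_i,\varphi_i)$ with $r$ charts. A sufficiently fine triangulation of the cube is a union of subcomplexes $A_i\subset U_i$. By (W1), $\mathrm{UW}_k(A_1)<2\varepsilon$. Adding $A_2,\dots,A_r$ one at a time with Lemma 19 gives
$$\mathrm{UW}_{k+r-1}([0,1]^d)<2\cdot10^{r-1}\varepsilon .$$
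For small $\varepsilon$, (W2) forces $k+r-1\ge d$.

*(Upper bound.)* By Ostrand's theorem, $[0,1]^{d-k}$ is covered by $d-k+1$ finite families of pairwise disjoint small open sets. For a family $O_1,O_2,\dots$, use the chart that sends $(z,y)\in O_i\times[0,1]^k$ to $y+(2i,0,\dots,0)$. ∎

## 7 The upper bound at the minimal width

Let $\mathcal G$ be the set of locally uniform limits of $\sigma_\alpha$ networks $\mathbb R^d\to\mathbb R^d$ of width $d$. It is closed under composition and under locally uniform limits.

**Lemma 20** (Hwang, 2023; Duan et al., 2024)**.** *The set $\mathcal G$ contains every smooth diffeomorphism of $\mathbb R^d$.*

This is Theorem 1 of Hwang (2023), which allows the slope of the leaky ReLU to vary between layers. A fixed slope suffices because width-one $\sigma_\alpha$ networks approximate all continuous monotone functions on compact intervals (Duan et al., 2024).

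By smoothing, $\mathcal G$ also contains the componentwise application of any continuous nondecreasing function. It likewise contains $\mathrm{Id}+\psi$ whenever $\psi$ has Euclidean Lipschitz constant less than one.

**Lemma 21.** *Let $B\subset\mathbb R^{d-1}$ be a finite union of compact boxes of dimension at most $a$, where $2a+3\le d$. Put $X=B\times[0,1]$, and let $L:\mathbb R^d\to\mathbb R^d$ be linear and injective on $X$. Then the maps $G\circ L$ with $G\in\mathcal G$ are dense in $C^0(X,\mathbb R^d)$.*

**Proof.** We use the Euclidean norm $|\cdot|$. Call a polynomial map $e:\mathbb R^d\to\mathbb R^d$ *regular* on a set if $|e(x)-e(y)|\ge c|x-y|$ holds there for some $c>0$. The map $L$ is regular on $X$. Indeed, $X-X$ is a finite union of polytopes, so the directions of its non-zero elements form a compact set, and $L$ vanishes on none of them.

**(1.) Paths of regular maps.** Let $e$ be regular on $X$ with constant $c$, and let $e'-e$ be $(c/3)$-Lipschitz on $X$. Then $(e'-e)\circ e^{-1}$ and $(e-e')\circ(e')^{-1}$ are $\frac12$-Lipschitz on $e(X)$ and $e'(X)$ respectively. Extending them by Kirszbraun's theorem gives $G,G'\in\mathcal G$ with $e'=G\circ e$ and $e=G'\circ e'$ on $X$.

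Now suppose that a map $e$ is joined to $L$ by a path of polynomial maps of bounded degree, all regular on $X$. Connectedness of the path gives $e=G\circ L$ on $X$ for some $G\in\mathcal G$. It therefore suffices to join $L$ in this way to a map close to any given polynomial map $p$.

**(2.) Secants.** Let $\Sigma$ be the closure of the set of triples $(x,y,(x-y)/|x-y|)$ with $x\ne y$ in $X$. Put
$$e^\sharp(x,y,\omega)=\int_0^1De(y+u(x-y))\,\omega\,du .$$
Then $e$ is regular on $X$ exactly when $e^\sharp$ has no zero on $\Sigma$.

Let $\Sigma_0\subset\Sigma$ be the subset on which $x_d=y_d=0$. The triples with $x\ne y$ and $x_d,y_d>0$ form a semialgebraic set of dimension at most $2a+2$. This set is dense in $\Sigma$ and disjoint from $\Sigma_0$. Taking the closure of a semialgebraic set adds only a set of smaller dimension (Bochnak et al., 1998, Section 2.8). Hence
$$\dim\Sigma\le d-1,\qquad\dim\Sigma_0\le d-2 .$$

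**(3.) General position.** For $A\in\mathbb R^{d\times d}$ and $\theta\in[0,1]$, put $e_\theta=(1-\theta)L+\theta p+A$. For fixed $(x,y,\omega,\theta)$, the equation $e_\theta^\sharp(x,y,\omega)=0$ defines an affine space of matrices $A$ of codimension $d$. Therefore, for $A$ outside a semialgebraic set of positive codimension, $e_1^\sharp$ has no zero on $\Sigma$ and no $e_\theta^\sharp$ has a zero on $\Sigma_0$.

Choose such an $A$, as small as we wish, so that all maps $L+\theta A$ are regular on $X$. By compactness, there is $t_0\in(0,1]$ such that all $e_\theta$ are regular on $B\times[0,t_0]$.

Write $C_u(z,t)=(z,ut)$ and concatenate four paths:

- $L+\theta A$, with $\theta$ from $0$ to $1$;
- $e_0\circ C_u$, with $u$ from $1$ to $t_0$;
- $e_\theta\circ C_{t_0}$, with $\theta$ from $0$ to $1$;
- $e_1\circ C_u$, with $u$ from $t_0$ to $1$.

All these maps are regular on $X$, and the path joins $L$ to $p+A$. ∎

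**Proof of Theorem 8.** After an affine change of the input, it suffices to approximate $f$ on $[0,1]^d$. Apply Lemma 15 with $N=d-1$ and $r=2^J$.

Since $r\ge d/b$, we have $2a+1\le k$. Since $r\ge4$ and $d\ge3$, we have $2a+3\le2\lfloor(d-1)/4\rfloor+3\le d$. Let $X=B\times[0,1]$, and take $L$ from Lemma 16, regarding $\mathbb R^{2a+1}$ as a coordinate subspace of $\mathbb R^d$.

Define $g\in C^0(X,\mathbb R^d)$ by $g(y,t)=f((y-cv)/M,t)$ for $y$ in the $c$-th cube. By Lemma 11, a $J$-step network of width $d$ sends $(z,t)\in[0,1]^d$ to $(Mz+cv,t)$ with $Mz\in U_c$. The point
$$\xi=(q(Mz+cv),t)$$
lies in $X$, and $g(\xi)$ is the value of $f$ at a point within $1/M$ of $(z,t)$. Given $\varepsilon>0$, choose $M$ so large that $\|g(\xi)-f(z,t)\|<\varepsilon$ for all inputs.

By Lemma 21, some $\sigma_\alpha$ network $G$ of width $d$ satisfies $\|G\circ L-g\|<\varepsilon$ on $X$. The map $(y,t)\mapsto(q(y),t)$ belongs to $\mathcal G$. Replace it by a $\sigma_\alpha$ network of width $d$, so accurate that the output of $G\circ L$ changes by less than $\varepsilon$.

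Finally, pass the $2a+1\le k$ outputs of $L$ unchanged through a hidden layer. The composition is a $J$-step autoencoder of width $d$ and feature dimension $k$, with error less than $3\varepsilon$. ∎

## 8 Conclusion and outlook

The discontinuities in universal autoencoders can be confined to a number of neurons that depends neither on the target function nor on the accuracy. With unrestricted width and worst-case data of dimension $n$, the exact condition is $n<2^J\lceil k/2\rceil$. It cannot be improved by more depth, by other continuous activations, or by replacing stepped leaky ReLUs with FLOOR.

For the cube we determined the number of charts when $k\le2$. For $k\ge3$ a gap remains in general, and it leaves the number of stepped neurons uncertain by at most one. The smallest open case is whether $r_3([0,1]^5)$ equals $2$ or $3$. We also do not know whether $r_k([0,1]^d)\sim d/\lceil k/2\rceil$ as $d\to\infty$ for every fixed $k$. Finally, our constructions give no bound on the depth, so the cost in depth of using so few stepped neurons is open.
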